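# A Short Proof and a Correction of the Improved Rates for Nonparametric Neural Network Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Makovoz (1996) showed that sigmoid networks with $r$ hidden units approximate Barron's (1993) target functions on $R^d$ at the rate $r^{-1/2-1/(2d)}$. Chen and White (1999) stated the rate $r^{-1/2-\alpha/(d+1)}$, in Sobolev norm, for activation functions that are Hölder of order $\alpha$. From it they derived their main theorem, a convergence rate faster than $n^{-1/4}$ for neural network sieve extremum estimators.

These statements cannot be proved as printed, because they are false. We show that both rates fail whenever $\alpha>(d+1)/(2d)$, which includes smooth activation functions in every dimension $d\ge2$. The estimation theorem needs three further corrections.

We give a short direct proof of the corrected results. The stated approximation rate holds under the original hypotheses for all $\alpha\le(d+1)/(2d)$. For larger $\alpha$ it holds under the smallest Fourier moment that makes it true. The stated estimation rates follow for i.i.d. and uniform mixing data, and a slower rate for $\beta$-mixing data. The approximation proof rests on the variance of a sample mean, and the estimation proof on Bernstein's inequality for a finite set. A counterexample accompanies each correction.

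## 1. Introduction

An artificial neural network (ANN) whose size grows with the sample size $n$ is a sieve estimator. The usual theory of inference for smooth functionals of such an estimator requires a root mean square error of order $o_P(n^{-1/4})$. The approximation rate $r^{-1/2}$ of Barron (1993) and of Hornik, Stinchcombe, White, and Auer (1994) (HSWA) just fails to deliver this. Chen and White (1999) (CW) addressed the problem with an improved approximation rate (their theorem 2.2 and corollary 2.3) and a resulting estimation rate (their theorem 3.1). We follow the statements and numbering of their 1997 discussion paper.

CW's argument combines HSWA's representation results, Makovoz's (1996) theorem on convex hulls of compact sets, a covering lemma, a bracketing entropy bound, and the general sieve theorem of Chen and Shen (1998). The covering lemma, their Lemma A, confines the input weights to a bounded set. This step is not valid, since high frequencies in the target call for large input weights. We know of no earlier correction.

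Our proof uses none of these results. We write the target as the mean of a random hidden unit, round that unit to a finite set, and sample the rounding error. Compactness is not needed, because a steep unit with a random bias is small in mean square. For estimation we use one finite net, without chaining, bracketing, or peeling. The only results we quote are Bernstein's inequality, in Samson's (2000) form for dependent data, and, for $\beta$-mixing data, Berbee's (1979) coupling.

Our statements depart from CW's in four ways.

1. If $\alpha>(d+1)/(2d)$, the target needs additional smoothness, always less than half a derivative.
2. The bound on the input weights grows with $n$.
3. The criterion is continuous in the parameter. CW use this tacitly when they pass from the entropy of the networks to that of the criterion.
4. Under polynomial $\beta$-mixing the rate is slower than the one they state.

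Several of the ingredients are due to others. Mixtures of translates and finite differences of the activation function appear in HSWA. Sampling is Maurey's idea (Pisier, 1981), and improving it with a net is Makovoz's. Klusowski and Barron (2018) and Siegel and Xu (2020) develop the latter as stratified sampling. The second of these papers, which treats general activation functions under additional assumptions, is the closest to our upper bound. Subtracting an approximation on fixed nodes and sampling the remainder is used by Siegel and Xu (2024). Geometric scales are familiar from ridgelets (Candès, 1998), for which Siegel and Xu (2022) note the exponent that appears in our Theorem 2.3. The closest precedent for our lower bound is Wang (2026), who localizes in direction and bias to treat powers of the rectified linear unit on Besov classes. The estimation proof combines the finite net of Barron (1994) with a standard reweighting (see Massart, 2000).

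Section 2 treats approximation and Section 3 estimation. Section 4 shows that the four corrections are needed, and Section 5 concludes. The Appendix contains the proofs.

## 2. Degree of Approximation

Let $\mu$ be a probability measure with compact support $S\subset R^d$, let $m\ge0$ be an integer, and put
$$\|h\|_{m,\mu}^2\equiv\sum_{|\nu|\le m}\int|D^\nu h|^2d\mu,\qquad \ell(a)\equiv\max(|a|,1).$$
For $p\ge1$, the class $F_d^{m+p}$ consists of the real functions
$$f(x)=\int e^{ia^Tx}d\sigma_f(a),\qquad \|\sigma_f\|_{m+p}\equiv\int \ell(a)^{m+p}\,d|\sigma_f|(a)<\infty ,$$
where $\sigma_f$ is a complex measure. CW take $p=1$. Given an activation function $\psi$, let $G(r,B,\Lambda)$ be the set of networks
$$g(x)=\sum_{j=1}^r\beta_j\,\ell(a_j)^{-m}\psi(a_j^Tx+a_{0j}),\qquad \sum_j|\beta_j|\le B,\quad |a_j|+|a_{0j}|\le\Lambda .$$
The letters $C$ and $c$ denote positive constants that may change from line to line. Write $\Delta\psi(t)\equiv\psi(t+1)-\psi(t)$.

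**Assumption H:** *The functions $\psi,D\psi,\dots,D^m\psi$ are bounded and Hölder continuous of order $\alpha\in(0,1]$.*

**Assumption D:** *For some $k\ge0$, $\Delta^k\psi$ is not identically zero, and either*

*(a) $\Delta^k\psi$ has compact support, in which case we put $T_r\equiv1$; or*

*(b) $\int e^{c|t|}|D^j\Delta^k\psi(t)|\,dt<\infty$ for some $c>0$ and all $j\le m$, in which case we put $T_r\equiv1+\log r$.*

CW's hypotheses imply these. Their Assumption H gives ours when only the bias is varied. Their case (b) is ours with $k=0$. In their case (a), $D^k\psi$ is nonzero and compactly supported. So is $\Delta^k\psi$, since it is the convolution of $D^k\psi$ with $k$ copies of $1_{[-1,0]}$, whose Fourier transform has isolated zeros.

CW also allow $d$ in place of $d+1$ for homogeneous $\psi$. That case is empty under their hypotheses, because a bounded continuous homogeneous function is constant. The discontinuous unit step is covered by Makovoz (1996).

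**Theorem 2.1:** *Suppose Assumptions H and D hold. Let $p\ge1$, and let $\gamma>0$ satisfy*
$$d\gamma<\alpha,\qquad d\gamma\le p-\tfrac12. \tag{2.1}$$
*There is a constant $C_0$ such that, for all $f\in F_d^{m+p}$ and $r\ge1$, some $g\in G(r,\;C_0T_r\|\sigma_f\|_{m+p},\;C_0rT_r)$ satisfies*
$$\|f-g\|_{m,\mu}\le C_0\|\sigma_f\|_{m+p}\,(T_r/r)^{1/2+\gamma}.$$

Taking $\gamma=\alpha/(d+1)$, which is at most $1/2$, gives CW's rates. Define
$$p_\alpha\equiv\max\Big(1,\ \frac12+\frac{\alpha d}{d+1}\Big)<\frac32 .$$

**Corollary 2.2:** *For $p=p_\alpha$, the error in Theorem 2.1 is at most $C_0\|\sigma_f\|_{m+p}\,T_r\,r^{-1/2-\alpha/(d+1)}$. If $\alpha\le(d+1)/(2d)$, then $p_\alpha=1$, and CW's theorem 2.2 and corollary 2.3 hold as stated.*

The next result shows that $p_\alpha$ cannot be lowered. Let $J(x)\equiv\int e^{i\omega^Tx}d\omega$, where $d\omega$ is the uniform distribution on the unit sphere $S^{d-1}$.

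**Theorem 2.3:** *Let $d\ge2$ and $p\ge1$, let $\mu$ be uniform on the unit ball, and suppose that $D\psi$ is a Schwartz function. Define $f\in F_d^{m+p}$ by*
$$f(x)\equiv\sum_{j\ge1}j^{-2}\,2^{-j(m+p)}J(2^jx).$$
*For any $A,\epsilon>0$ and all large $r$, every $g\in G(r,r^A,\infty)$ satisfies*
$$\|f-g\|_{m,\mu}\ge r^{-1/2-(p-1/2)/d-\epsilon}.$$

A nonzero smooth $\psi$ with compact support meets CW's hypotheses for every $\alpha\le1$. Hence their theorem 2.2 is false for every $\alpha>(d+1)/(2d)$. For example, when $d=2$ and $\alpha=1$ they state the exponent $5/6$, whereas Theorems 2.1 and 2.3 show that the correct exponent is $3/4$. Theorem 2.3 also applies to the logistic function.

## 3. Convergence Rates for ANN Sieve Extremum Estimators

Let $l(z,\theta)$ be a measurable criterion and $\theta_o$ the target. Write $Ph\equiv Eh(Z_1)$ and $P_nh\equiv n^{-1}\sum_{t=1}^nh(Z_t)$, and put
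$$l_\theta\equiv l(\cdot,\theta)-l(\cdot,\theta_o),\qquad K(\theta)\equiv-Pl_\theta,\qquad \Theta_n\equiv G(r_n,B_n,c_n).$$
CW measure distance from $\theta_o$ in a metric locally equivalent to $K^{1/2}$. We use $K^{1/2}$ itself. The conditions below are imposed for $\theta,\theta'\in\Theta_n$, with constants that do not depend on $n$.

**Assumption 3.1:** *The sequence $\{Z_t\}$ is stationary. It is (i) i.i.d. or finitely dependent, (ii) uniform mixing with $\phi(j)=O(j^{-\xi})$, or (iii) $\beta$-mixing with $\beta(j)=O(j^{-\xi})$, where $\xi>2$.*

**Assumption 3.2:** *We have $\theta_o\in F_d^{m+p}$ and $0\le K(\theta)<\infty$. Moreover $K(\theta)\le C\|\theta-\theta_o\|_{m,\mu}^2$ when the right side is small.*

**Assumption 3.3:** *The estimator $\hat\theta_n\in\Theta_n$ is measurable and satisfies $P_nl_{\hat\theta_n}\ge\sup_{\Theta_n}P_nl_\theta-O(\varepsilon_n^2)$, where $\varepsilon_n\to0$.*

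**Assumption 3.4:**

*(a) $\operatorname{var}\,l_\theta(Z_1)\le CK(\theta)$ when $K(\theta)$ is small.*

*(b) $|l_\theta(z)|\le C+K(\theta)^{s/2}U(z)$, where $0<s<2$ and $PU^\kappa<\infty$ for some $\kappa\ge2$ with $s\kappa\ge2$.*

*(c) For some $A,\zeta>0$ and some $V$ with $PV<\infty$,*
$$|l_\theta(z)-l_{\theta'}(z)|\le n^AV(z)\max_{|\nu|\le m}\sup_S|D^\nu(\theta-\theta')|^\zeta .$$

The last inequality in Assumption 3.2 is also used in CW's proof. Assumption 3.4(a) is theirs, and 3.4(b) weakens theirs by an additive constant. Assumption 3.4(c) is the continuity condition mentioned in the Introduction.

Put $v_n\equiv r_n\log n/n$ in cases (i) and (ii), and $v_n\equiv(r_n\log n/n)^{\xi/(\xi+1)}$ in case (iii).

**Theorem 3.1:** *Suppose the hypotheses of Theorem 2.1 and Assumptions 3.1–3.4 hold. Let $r_n\to\infty$ and $v_n\to0$. Let $B_n\ge C_0T_{r_n}\|\sigma_{\theta_o}\|_{m+p}$ and $c_n\ge C_0r_nT_{r_n}$ grow at most polynomially in $n$. Then*
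$$K(\hat\theta_n)^{1/2}=O_P(\delta_n),\qquad \delta_n\equiv(T_{r_n}/r_n)^{1/2+\gamma}+v_n^{1/2}+\varepsilon_n . \tag{3.1}$$
*In particular, take $\gamma=\alpha/(d+1)$ and $p=p_\alpha$, and suppose (i) or (ii) holds with $\varepsilon_n^2=O(v_n)$.*

*(a) Under Assumption D(a), if $r_n^{2(1+\gamma)}\log r_n\asymp n$, then*
$$K(\hat\theta_n)^{1/2}=O_P\big([n/\log n]^{-(1+2\gamma)/[4(1+\gamma)]}\big).$$

*(b) Under Assumption D(b), if $r_n^{2(1+\gamma)}/\log r_n\asymp n$, then*
$$K(\hat\theta_n)^{1/2}=O_P\big([n\log n]^{-(1+2\gamma)/[4(1+\gamma)]}\log n\big).$$

These are the two rates of CW's theorem 3.1. Since some $\gamma>0$ satisfies (2.1) with $p=1$, the rate $o_P(n^{-1/4})$ is attained in cases (i) and (ii) for every $\alpha$ and every target in CW's original class. That is the property their asymptotic normality argument takes from the theorem. We do not revisit that argument here.

**Example 3.2:** *Regression.* Let $Z_t=(Y_t,X_t)$ satisfy (i) or (ii), with $Y_t$ bounded, $X_t\sim\mu$, and $\theta_o(x)=E[Y_t\mid X_t=x]$ in $F_d^1$. Take $m=0$, $l=-(y-\theta(x))^2$, a constant $B_n$, and a Lipschitz $\psi$ satisfying D(a). Then $K(\theta)=\|\theta-\theta_o\|_{0,\mu}^2$, the networks are uniformly bounded, and $|l_\theta-l_{\theta'}|\le C|\theta(x)-\theta'(x)|$, also for $\theta'=\theta_o$. So Assumption 3.4 holds with $U=0$. With $\gamma=1/(2d)$, balancing the terms of (3.1) gives the rate $[n/\log n]^{-(d+1)/(4d+2)}$.

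## 4. Necessity of the Corrections

Throughout this section $m=0$, and $\|\cdot\|$ is the norm of $L_2(\mu)$.

**Example 4.1:** *The exponent.* Let $d\ge2$ and $\alpha>(d+1)/(2d)$, and let $\psi\ne0$ be smooth with compact support. Take $f$ and $\mu$ from Theorem 2.3 with $p=1$. Consider least squares for i.i.d. data $Y_t=f(X_t)+e_t$, where $X_t\sim\mu$ and $e_t$ is an independent random sign. Let $B_n$ and $c_n$ be constant, as in CW.

The target and the networks are then uniformly bounded and uniformly Lipschitz, so $\sup_S|\theta-f|\le C\|\theta-f\|^{2/(d+2)}$. Thus all of CW's assumptions hold, with $s=2/(d+2)$ and constant $U$. Their theorem 3.1(a) asserts an error of order $r_n^{-1/2-\alpha/(d+1)}$. By Theorem 2.3, no member of the sieve is that close to $f$. This remains so if $c_n$ is arbitrary and $B_n$ grows polynomially. The same lower bound rules out the logistic rate in their example 3.2 when $d\ge2$.

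**Example 4.2:** *Bounded input weights.* In the same model, with any $d$ and $\alpha$, replace $f$ by $(1-4x_1^2)_+^2$. This function belongs to $F_d^1$ and is not twice differentiable on the ball. With $B_n$ and $c_n$ constant, the networks have uniformly bounded derivatives of each order, so all their $L_2$ limits are smooth. The estimator is inconsistent.

**Example 4.3:** *A discontinuous criterion.* Let the $Z_t$ be i.i.d. uniform on $[0,1]$, let $\theta_o=0$, and let $B_n$ be a large constant. Let $A_y$ run measurably through all finite subsets of $[0,1]$ as $y$ runs through $[1/4,1/2]$, and let $A_y$ be empty for other $y$. Put
$$l(z,\theta)=\|\theta\|\,1\{z\in A_{\|\theta\|}\}-\|\theta\|^2 .$$
Then $K(\theta)=\|\theta\|^2$, and Assumptions 3.4(a) and (b) hold in CW's form. But some $A_y$ contains the whole sample, so $\sup P_nl_\theta\ge3/16$. Hence $\|\hat\theta_n\|\ge1/4$ for large $n$.

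**Example 4.4:** *$\beta$-mixing data.* Let $d=\alpha=1$ and $\theta_o=0$, and let $\mu$ be uniform on $[0,1]$. Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)=1$. Take $B_n=1$, $c_n=n^4$, $r_n\asymp(n/\log n)^{1/3}$, and $\varepsilon_n=1/n$.

Let $\eta_i$, $i\in\mathbb Z$, be i.i.d. uniform on $[-1,1]$. Call $\eta_i$ *active* at time $t\ge i$ if $(t-i)^4|\eta_i|\le1$, and let $Z_t$ be the active value of least modulus. Put
$$l(z,\theta)=\operatorname{sgn}\big(z\,\theta(|z|)\big)\min\Big\{|\theta(|z|)|^{1/8},\ \big(\|\theta\|^{1/4}-|z|^{1/9}\big)_+\Big\}-\|\theta\|^2 . \tag{4.1}$$
The Appendix verifies the assumptions of Theorem 3.1 in case (iii), with 3.4(b) in CW's form. It also shows that $\|\hat\theta_n\|\ge cn^{-3/10}$ with probability tending to one. Thus CW's rate $[n/\log n]^{-1/3}$ fails even after the other three corrections.

## 5. Conclusion

Rounding a random hidden unit and sampling the remainder gives CW's approximation rate for every $\alpha$ and every Fourier moment $p\ge1$ for which it is true. One finite net then gives their estimation rates for i.i.d. and uniform mixing data. Their rate does not hold for general criteria under polynomial $\beta$-mixing. We have proved a slower rate in that case, and we do not claim that it is the best possible.

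## 6. Appendix

**Proof of Theorem 2.1:** By rescaling, assume that $\|\sigma_f\|_{m+p}=1$ and that $S$ lies in the open unit ball. It suffices to construct a network with $Cr$ units, since $r$ can then be divided by a constant and $g=0$ serves for bounded $r$. We may therefore replace $\psi$ by $\Delta^k\psi$, a fixed combination of $k+1$ translates of $\psi$.

After decreasing $\alpha$ slightly, while keeping $d\gamma<\alpha$, we have for $j\le m$ and $|y|\le1$
$$|D^j\psi(t)|\le Ce^{-c|t|},\qquad |D^j\psi(t+y)-D^j\psi(t)|\le C|y|^\alpha e^{-c|t|}. \tag{6.1}$$
Indeed, if $|D^j\psi(t)|=z$, then $|D^j\psi|\ge z/2$ on an interval of length $cz^{1/\alpha}\le1$ about $t$. Assumption D then gives $z^{1+1/\alpha}e^{c|t|}\le C$, which is the first bound. The second is a weighted geometric mean of the first and the Hölder bound.

*Step 1: The target is the mean of a random unit.* Fix a smooth $2\pi$-periodic function $\chi$ that has mean zero and equals $1$ on $[-1,1]$. For $|a|<1/2$, replace $e^{ia^Tx}$ by $e^{ia^Tx}\chi(x_1)$ and expand $\chi$ in its Fourier series. This leaves $f$ unchanged on the ball, multiplies $\|\sigma_f\|_{m+p}$ by at most a constant, and removes all frequencies with $|a|<1/2$. Next discard the frequencies with $|a|>r$, at a cost of $Cr^{-p}$ in $\|\cdot\|_{m,\mu}$. Call the remaining measure $\sigma$. If it is zero, take $g=0$.

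The transform $\hat\psi(t)=\int\psi(y)e^{-ity}dy$ is continuous and not identically zero, and $\psi$ is real. So $\hat\psi$ has no zero on some interval $[\tau,q\tau]$ with $\tau>0$ and $q>1$. Given $a$, let $\omega=a/|a|$, and let $\lambda$ be the integer power of $q$ with $\tau\le|a|/\lambda<q\tau$. Then $c\le\lambda\le Cr$. Put
$$u_{\lambda,\omega,b}(x)\equiv\lambda^{-m}\psi\big(\lambda(\omega^Tx-b)\big).$$
A change of variable gives
$$e^{ia^Tx}=\frac{\lambda^{m+1}}{\hat\psi(|a|/\lambda)}\int_R u_{\lambda,\omega,b}(x)\,e^{i|a|b}\,db .$$
Restrict this integral to $|b|\le T\equiv C_1T_r$, with $C_1$ large. In case (a) nothing changes on the ball. In case (b), by (6.1), the derivatives of order at most $m$ change by at most $C\lambda^me^{-c(T-1)}\le C\lambda^mr^{-p}$.

Draw $a$ from the probability measure proportional to $\lambda^{m+p}d|\sigma|(a)$, and draw $b$ independently and uniformly from $[-T,T]$. Write $u=u_{\lambda,\omega,b}$. Integrating the restricted identity against $\sigma$ and taking real parts gives a real weight $W=W(a,b)$ with
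$$\|f-E[Wu]\|_{m,\mu}\le Cr^{-p},\qquad |W|\le CT\lambda^{1-p}. \tag{6.2}$$
Since $\lambda\ge c$, the conditions $p\ge1$ and (2.1) imply $|W|\le CT$ and $W^2\le CT^2\lambda^{1-2d\gamma}$.

*Step 2: Round the unit.* Put
$$R\equiv(r/T)^{1/d},\qquad h\equiv\min(1,\lambda/R)^{d\gamma/\alpha}.$$
If $\lambda>R$, let $u'=0$. If $\lambda\le R$, let $u'=u_{\lambda,\omega',b'}$, where $(\omega',b')$ is the point nearest to $(\omega,b)$ in a fixed $(h/\lambda)$-net of $S^{d-1}\times[-T,T]$, for the distance $|\omega-\omega'|+|b-b'|$. The number of nonzero values of $u'$ is at most
$$\sum_{\lambda\le R}CT(\lambda/h)^d=CTR^d\sum_{\lambda\le R}(\lambda/R)^{d(1-d\gamma/\alpha)}\le Cr ,$$
because the last sum is geometric.

In both cases, (6.1) gives $|D^\nu(u-u')(x)|\le Ch^\alpha e^{-c\lambda|\omega^Tx-b|}$ for $|x|\le1$ and $|\nu|\le m$. The square of this bound has mean at most $Ch^{2\alpha}/(T\lambda)$ over $b$. Therefore
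$$E\|W(u-u')\|_{m,\mu}^2\le CT\,E[\lambda^{-2d\gamma}h^{2\alpha}]\le CTR^{-2d\gamma}=CT(T/r)^{2\gamma}. \tag{6.3}$$

*Step 3: Sample the remainder.* Take $r$ independent copies $(W_i,u_i,u_i')$ of $(W,u,u')$, and set
$$g\equiv E[Wu']+\frac1r\sum_{i=1}^rW_i(u_i-u_i').$$
The first term is a finite sum by Step 2, so $g\in G(Cr,CT,CrT)$. Also $Eg=E[Wu]$. By independence and (6.3),
$$E\|g-E[Wu]\|_{m,\mu}^2\le C(T/r)^{1+2\gamma}.$$
Some realization of $g$ satisfies this bound. Now apply (6.2), noting that $p\ge\frac12+\gamma$. □

**Lemma A:** *Suppose Assumption 3.1 holds and $v_n\le1$. Let $\mathcal H$ be a set of at most $\exp(Cr_n\log n)$ functions satisfying $|h|\le C$ and $Ph^2\le C\delta^2$. Then*
$$E\max_{\mathcal H}|(P_n-P)h|\le C'(\delta v_n^{1/2}+v_n).$$

**Proof:** We use Bernstein's inequality in the following form. If a stationary sequence has $\sum_j\phi(j)^{1/2}<\infty$ and $|h|\le1$, then
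$$\log E\exp\{tn(P_n-P)h\}\le Cnt^2Ph^2\qquad\text{for }|t|\le c,$$
where $c$ and $C$ depend only on that sum. This is classical for independent data. The general case is due to Samson (2000, proof of theorem 3), and is stated explicitly in Alquier and Wintenberger (2012, lemma 3).

Put $H=r_n\log n$. In cases (i) and (ii), apply Jensen's inequality and bound the maximum of the exponentials by their sum. The expected maximum is then at most $CH/(tn)+Ct\delta^2$ for $0<t\le c$. Minimizing over $t$ gives the assertion.

In case (iii), split the sample into $q$ subsequences according to the residue of the time index modulo $q$. By Berbee's (1979) lemma, each can be coupled with an i.i.d. sequence having the same marginal law, so that corresponding terms differ with probability at most $\beta(q)$. The i.i.d. case gives the bound $C\{\delta(qH/n)^{1/2}+qH/n+\beta(q)\}$. Take $q=\lceil(n/H)^{1/(\xi+1)}\rceil$. □

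**Proof of Theorem 3.1:** By Theorem 2.1 and Assumption 3.2, some $\theta_n^*\in\Theta_n$ has $K(\theta_n^*)\le C\delta_n^2$.

Changing each of the $(d+2)r_n$ network parameters by at most $\eta\le1$ changes the derivatives of order at most $m$ on $S$ by at most $C(r_n+B_n)\eta^\alpha$. Take $\eta$ to be a sufficiently large negative power of $n$. Assumption 3.4(c) then yields a set $N_n\subset\Theta_n$ of size at most $\exp(Cr_n\log n)$ such that every $\theta\in\Theta_n$ has a representative $\theta'\in N_n$ with $|l_\theta-l_{\theta'}|\le V/n$. Add $\theta_n^*$ to $N_n$, and let $\tilde\theta_n$ represent $\hat\theta_n$. Since $1/n\le\delta_n^2$,
$$P_nl_{\tilde\theta_n}\ge P_nl_{\theta_n^*}-O_P(\delta_n^2),\qquad K(\hat\theta_n)\le K(\tilde\theta_n)+O(\delta_n^2). \tag{6.4}$$

Fix $L\ge1$, put $\delta=L\delta_n$, and take $n$ so large that $\delta\le1$. For $\theta\in N_n$ define
$$h_\theta\equiv\frac{\delta^2\,l_\theta}{\max(K(\theta),\delta^2)} .$$
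We have $Pl_\theta^2\le C\{K(\theta)+K(\theta)^2\}$, by Assumption 3.4(a) when $K(\theta)$ is small and by 3.4(b) otherwise. Hence $Ph_\theta^2\le C\delta^2$. Since $s<2$, Assumption 3.4(b) also gives $|h_\theta|\le C+\delta^sU$.

Let $\Omega=\{\delta^sU>1\}$. By $s\kappa\ge2$ and dominated convergence,
$$P\big[\max_{N_n}|h_\theta|\,1_\Omega\big]\le C\delta^{s\kappa}P[U^\kappa1_\Omega]=o(\delta^2).$$
Lemma A applies to the functions $h_\theta1_{\Omega^c}$, and $v_n\le\delta^2/L^2$. Thus
$$E\max_{N_n}|(P_n-P)h_\theta|\le\{C/L+o(1)\}\,\delta^2 ,$$
with $C$ independent of $L$. By Markov's inequality, with probability at least $1-2C/L-o(1)$,
$$|P_nl_\theta+K(\theta)|\le\tfrac12\{K(\theta)+\delta^2\}\qquad\text{for all }\theta\in N_n .$$
Apply this at $\tilde\theta_n$ and at $\theta_n^*$, and use (6.4). On this event,
$$K(\hat\theta_n)\le3K(\theta_n^*)+2L^2\delta_n^2+O_P(\delta_n^2).$$
As $L$ is arbitrary, (3.1) follows. Parts (a) and (b) follow by substituting $r_n$, using $\gamma\le1/2$ in (b). □

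The remaining proofs concern only the counterexamples.

**Proof of Theorem 2.3:** We construct a transform on $S^{d-1}\times\mathbb R$ under which $f$ is spread out while each hidden unit is concentrated on a small set.

Fix a smooth $w$ supported in the open unit ball with $\hat w\ge0$ and $\hat w(0)>0$, such as the autocorrelation of a small bump. Fix a smooth $\chi\ge0$ that is supported in $(2/3,3/2)$ and equals $1$ near $1$. For $R=2^j$ define
$$Qu(\omega,b)\equiv\int\widehat{wu}(t\omega)\,\chi(t/R)\,e^{itb}\,dt=\int w(x)u(x)\,R\,\hat\chi\big(R(\omega^Tx-b)\big)\,dx . \tag{6.5}$$
Plancherel's theorem in $b$ and polar coordinates give
$$\iint|Qu|^2\,db\,d\omega\le CR^{1-d-2m}\int|y|^{2m}|\widehat{wu}(y)|^2dy\le CR^{1-d-2m}\|u\|_{m,\mu}^2 . \tag{6.6}$$
Call a quantity *negligible* if it is $O(R^{-N})$ for every $N$, uniformly in $\omega$, $b$, and the hidden unit concerned.

*Step 1: The target.* For $u=J(R\,\cdot)$ we have $Qu=\int k(t)e^{itb}dt$, where
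$$k(t)=\chi(t/R)\int\hat w(t\omega-R\omega')\,d\omega'\ge0 .$$
Note that $|t\omega-R\omega'|^2=(t-R)^2+tR|\omega-\omega'|^2$. Since $\hat w$ decays rapidly, $k(t)\le CR^{1-d}(1+|t-R|)^{-3}$. Since $\hat w(0)>0$, we have $k(t)\ge cR^{1-d}$ for $|t-R|\le c$. Hence there is a fixed $b_0>0$ such that
$$|Qu|\ge\int k(t)\,dt-|b|\int|t-R|\,k(t)\,dt\ge cR^{1-d}\qquad\text{for }|b|\le b_0 .$$
The other terms of $f$ have summable coefficients, and their frequencies lie at distance at least $R/6$ from $t\omega$ whenever $\chi(t/R)\ne0$. Their total contribution is negligible. So for large $j$,
$$|Qf(\omega,b)|\ge cj^{-2}R^{1-d-m-p}\qquad\text{on }S^{d-1}\times[-b_0,b_0]. \tag{6.7}$$

*Step 2: One hidden unit.* Fix a small $\eta>0$. Let $u$ be a constant unit, or let $u(x)=\psi(\lambda(e^Tx-y))$ with $|e|=1$ and $\lambda>0$. We claim that $Qu$ is negligible outside a set of measure at most $CR^{(d+1)\eta-d}$.

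If $u$ is constant or $\lambda\le R^{1-\eta}$, integrate by parts repeatedly in $\widehat{wu}(t\omega)$ along $\omega$. Each integration gains a factor $R^{-\eta}$, so $Qu$ is negligible.

If $\omega$ is at distance at least $R^{\eta-1}$ from the line spanned by $e$, integrate by parts along the component of $\omega$ orthogonal to $e$. Since $u$ is constant in that direction, each integration again gains $R^{-\eta}$.

In the remaining case, $\lambda>R^{1-\eta}$ and $|\omega\mp e|\le2R^{\eta-1}$ for one choice of sign. Suppose that $|b\mp y|\ge R^{2\eta-1}$, with the same sign. On the slab $\{|x|\le1:|\omega^Tx-b|\le R^{\eta-1}\}$, the argument $\lambda(e^Tx-y)$ has constant sign and modulus at least $R^\eta-3$. So on the slab $u$ differs negligibly from one of the constants $\psi(\pm\infty)$. Off the slab, the kernel in the second form of (6.5) is negligible. Constants have negligible transforms, so $Qu$ is negligible too.

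This leaves only the pairs with $|\omega\mp e|\le2R^{\eta-1}$ and $|b\mp y|<R^{2\eta-1}$, which proves the claim.

*Step 3: Counting.* Given $r$, let $R$ be the least power of $2$ with $R^{d-(d+2)\eta}\ge r$. The exceptional sets of the $r$ units of $g$ have total measure $O(R^{-\eta})$. Outside them $Qg$ is negligible, because $\sum|\beta_i|\le r^A$. Thus for large $r$ the bound (6.7) holds for $f-g$, with a smaller constant, on at least half of $S^{d-1}\times[-b_0,b_0]$. By (6.6),
$$\|f-g\|_{m,\mu}\ge cj^{-2}R^{-p-(d-1)/2}.$$
Since $\{p+(d-1)/2\}/d=1/2+(p-1/2)/d$, a small enough $\eta$ gives the result. □

**Proof for Example 4.4:** The probability that some $\eta_i$ with $i\le0$ is active at time $j$ is at most $\sum_{k\ge j}k^{-4}$. Outside this event, $(Z_t)_{t\ge j}$ agrees with a function of $(\eta_i)_{i\ge1}$. Hence $\beta(j)=O(j^{-3})$.

The law of $Z_t$ is symmetric, and $P\{|z|\le y\}\asymp y^{3/4}$ for $0<y\le1$. The upper bound follows from $\sum_{k\ge0}\min(y,k^{-4})\le Cy^{3/4}$. For the lower bound, $|Z_t|\le y$ whenever $|\eta_{t-k}|\le y$ for some $0\le k\le y^{-1/4}$.

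The first term of (4.1) is odd in $z$, so $K(\theta)=\|\theta\|^2$. Its modulus is at most
$$\|\theta\|^{1/4}\,1\{|z|\le\|\theta\|^{9/4}\}, \tag{6.8}$$
so its variance is at most $C\|\theta\|^{35/16}$. The sieve is uniformly bounded. Thus Assumption 3.4 holds with $s=1/4$, $\kappa=9$, $\zeta=1/8$, constant $U$ and $V$, and no additive constant in (b).

Put $\delta=n^{-3/10}$ and $y=\delta^{9/4}$, so that $ny=n^{13/40}=o(r_n)$. The following hold with probability tending to one.

* The sample values with $|Z_t|\le y$ are among $\eta_1,\dots,\eta_n$. The exception has probability at most $\sum_{k\ge1}\min(y,k^{-4})\to0$.
* There are at most $2ny$ distinct such values, and their moduli are at least $n^{-3}$ apart.
* Both $P_n\{|z|\le y\}$ and $P_n\{|z|\le2^{-9}y\}$ are of exact order $y^{3/4}$. This follows from Chebyshev's inequality, since their variances are at most $Cn^{-1}\sum_{j\ge0}\min(y^{3/4},j^{-3})\le Cy^{1/2}/n=o(y^{3/2})$.

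On this event, form $\theta$ by taking one unit $\delta^2\operatorname{sgn}(z)\,\psi(n^3(x-|z|))$ for each of these distinct values $z$. Add a multiple of $\psi(4x-3)$, with coefficient $O(\delta)$, so that $\|\theta\|=\delta$. For large $n$ we have $\theta\in\Theta_n$ and
$$P_nl_\theta=P_n(\delta^{1/4}-|z|^{1/9})_+-\delta^2\ge\tfrac12\delta^{1/4}P_n\{|z|\le2^{-9}y\}-\delta^2\ge c\,\delta^{31/16}.$$
On the other hand, for $0<\epsilon<1$, (6.8) gives $P_nl_{\theta'}\le C\epsilon^{1/4}\delta^{31/16}$ for every $\theta'$ with $\|\theta'\|\le\epsilon\delta$. Since $\varepsilon_n^2=o(\delta^{31/16})$, a small fixed $\epsilon$ forces $\|\hat\theta_n\|>\epsilon\delta$. □

## References

1. Alquier, P., and O. Wintenberger (2012) Fast rates in learning with dependent observations. arXiv:1202.4283.

2. Barron, A. (1993) Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Information Theory*, 39, 930–945.

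3. Barron, A. (1994) Approximation and estimation bounds for artificial neural networks. *Machine Learning*, 14, 115–133.

4. Berbee, H. (1979) *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam.

5. Candès, E. (1998) *Ridgelets: Theory and Applications*. Ph.D. thesis, Stanford University.

6. Chen, X., and X. Shen (1998) Sieve extremum estimates for weakly dependent data. *Econometrica*, 66, 289–314.

7. Chen, X., and H. White (1999) Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Trans. Information Theory*, 45, 682–691. Also UCSD Economics Discussion Paper 97-11 (1997).

8. Hornik, K., M. Stinchcombe, H. White, and P. Auer (1994) Degree of approximation results for feedforward networks approximating unknown mappings and their derivatives. *Neural Computation*, 6, 1262–1275.

9. Klusowski, J., and A. Barron (2018) Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Information Theory*, 64, 7649–7656.

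10. Makovoz, Y. (1996) Random approximants and neural networks. *Journal of Approximation Theory*, 85, 98–109.

11. Massart, P. (2000) Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9, 245–303.

12. Pisier, G. (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* 1980–1981, École Polytechnique, Palaiseau.

13. Samson, P.-M. (2000) Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. *Annals of Probability*, 28, 416–461.

14. Siegel, J., and J. Xu (2020) Approximation rates for neural networks with general activation functions. *Neural Networks*, 128, 313–321.

15. Siegel, J., and J. Xu (2022) High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Applied and Computational Harmonic Analysis*, 58, 1–26.

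16. Siegel, J., and J. Xu (2024) Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 481–537.

17. Wang, Y. (2026) Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418.
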